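\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{When a Perfect Ranking Is Enough:\\ A Sharp Temperature Law for Tabular Soft Q($\lambda$)\\ with Hidden Context}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Q-RAG trains a multi-step retriever by regressing chunk scores on soft $\lambda$-returns. A score does not see the other unretrieved chunks, so the true action values need not be close to any function of its input. We show when a correct \emph{ranking} of the inputs is enough.

Consider a finite $T$-step decision problem with at most $n$ candidates per step, a terminal reward in $[0,1]$, and one table entry per input. Assume that each input determines the earlier inputs of the episode, and that some ranking with $L$ levels always earns reward $1$. For small temperatures $\alpha_1,\dots,\alpha_T$ and every $\lambda$, the largest loss of a fixed point of on-policy soft Q($\lambda$), over all such problems, is
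\[
\Theta\Big(\min\Big\{1,\ L\alpha_T\log\frac{2n}{L\alpha_T}+L\sum_{t<T}\frac{\alpha_t}{\alpha_{t+1}}\Big\}\Big)
\]
with absolute constants. So the worst-case loss vanishes at low temperature exactly when each step is much colder than the next. The upper bound also governs the long-run average loss of online training with suitably small step-dependent learning rates.

With one common temperature, as in Q-RAG, a retrieval task with four contexts already has a bad fixed point. For temporal multi-hop questions with annotated support facts we give a second remedy, which keeps Q-RAG's inputs and single temperature: stop an episode once it cannot succeed. For $\lambda=0$, with suitable initialization and temperature, the expected number of failed episodes is then at most linear in the table size and logarithmic in the length of training.
\end{abstract}

\section{Introduction}

Many questions about a long document can be answered from a few chunks, but those chunks have to be found one after another. Q-RAG, by Sorokin et al.~\cite{qrag}, learns this search without changing the language model. It scores a candidate chunk by an inner product of two embeddings and trains the score by on-policy soft Q-learning with $\lambda$-returns. The method performs very well on temporal questions. Its theoretical support is an approximation theorem, which assumes that the true $Q$-function depends only on the retrieved text, the candidate and the candidate's position.

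This assumption fails on the simplest temporal question. Ask ``Where is Mary?'' and allow one retrieval from a context of two chunks. The first chunk reads ``Mary went to the kitchen.'' Its value is $1$ if the second chunk is filler, and $0$ if the second chunk reads ``Mary went to the garden.'' The embedders receive the same input in both cases. Whatever their dimension, they err by at least $1/2$ in one of them.

A perfect retriever nevertheless exists: prefer sentences about Mary, and among them prefer later ones. The architecture can express the right order of the candidates, while training asks it to predict values that it cannot express. It is therefore unclear why value-based training should find a good retriever.

We answer this question for a learner that can fit any function of its inputs. The answer rests on a property of Boltzmann exploration. Given that an input was chosen, each hidden state $x$ is reweighted by $e^{-V(x)/\alpha}$, where $V$ is the current soft value. An input is thus judged mainly where the agent expects to do badly, and the weight is the same for all inputs. In a single step, an input can fail only when a better-ranked one is present, which allows an induction along the ranking. Over several steps the same weight also magnifies episodes that were already lost, by a factor of order up to $e^{1/\alpha}$. The preceding step must be colder to compensate.

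The paper makes three contributions.
\begin{itemize}
\item If the inputs record the episode's history and admit a perfect ranking, then a small last temperature and much colder earlier steps make \emph{every} tabular fixed point nearly perfect. Only the final reward is used. The bound does not depend on the number of inputs, the distribution of contexts or the error in approximating values (Theorem~\ref{thm:upper}).
\item For small temperatures, this bound is tight up to an absolute constant over all such decision problems (Theorem~\ref{thm:lower}). A common temperature leaves a bad fixed point even in a two-step retrieval task (Proposition~\ref{prop:common}).
\item For temporal multi-hop questions, stopping lost episodes gives an explicit polynomial training bound with Q-RAG's own inputs, one temperature and $\lambda=0$ (Theorem~\ref{thm:stop} and Proposition~\ref{prop:temporal}).
\end{itemize}

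\section{Related Work}

Q-RAG combines PQN~\cite{pqn} with soft value functions~\cite{sql}. Later empirical work conditions a retriever on its history~\cite{harr}, trains it on its own mistakes~\cite{qiu}, or returns to supervised training~\cite{s2lmr}. We study the value-based rule itself.

A score that sees only part of the state is a form of state aggregation. Van Roy~\cite{vanroy} showed that on-policy weighting improves the loss bounds for aggregation. Dong, Van Roy and Zhou~\cite{dong} proved a regret bound for optimistic Q-learning with aggregated states. Both bounds scale with the error in representing optimal values, which is a constant in our setting. Q-learning with random action sets is sound when the other available actions carry no information about an action's outcome~\cite{boutilier}, and the example above violates this. Regret bounds for Boltzmann Q-learning without aggregation are given in~\cite{singh26}.

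Without good value approximation, the known results are mostly negative. Q-learning can fail under partial observation~\cite{singh94}, even if the aggregation preserves the optimal action~\cite{li}. Fixed points exist under continuous exploration rules~\cite{perkins}, but there may be several~\cite{mehta}. Banerjee and Gopalan~\cite{banerjee} obtain positive results when the best fit selects the right action under every sampling distribution. Section~\ref{sec:ablation} gives a retrieval task that violates their condition and satisfies ours.

The closest work is in economics. Jehiel and Samet~\cite{js05} showed that a player who values each move separately can learn to approximately secure her maxmin payoff. They later defined valuation equilibria for moves grouped into classes~\cite{js07}. For $T=1$, and up to the treatment of repeated inputs, our fixed points are the smooth valuation equilibria of Jehiel and Satpathy~\cite{jsat}. Those authors show that learning can cycle, and can lose reward even when one ranking is optimal in every menu. The preprint~\cite{coarse} studies coarse learning in Markov decision problems. Theorem~\ref{thm:upper} gives a maxmin guarantee for grouped moves. It implies that, at low temperature, the losses just mentioned require the optimal reward to vary between menus. We know of no earlier guarantee of this kind, or of the temperature law.

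Rankings are also the usual comparators for sleeping bandits, where one-step algorithms are designed to compete with them~\cite{sleeping}. Our proofs use the standard devices of exponential potentials~\cite{cbl}, perturbed Lyapunov functions~\cite{ky} and separated time scales~\cite{borkar}.

\section{Methods}

\subsection{Preliminaries}

A \emph{problem} has a horizon $T$ and finite sets $X_1,\dots,X_T$ of hidden states. A state $x$ offers a set $A(x)$ of between $1$ and $n$ actions. The first state is drawn from a distribution $p$. An action at step $t<T$ leads to a possibly random state in $X_{t+1}$. The last action yields a possibly random reward $R\in[0,1]$. Each state records the earlier states and actions, and all states are reachable. The \emph{loss} of a policy is $1-\E R$.

The learner scores a pair $(x,a)$ with $x\in X_t$ only through its \emph{input} $\phi(x,a)\in Z_t$. The sets $Z_t$ are disjoint and every input occurs. We write $Z=\bigcup_tZ_t$ and $z_t=\phi(x_t,a_t)$. Logarithms are natural.

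In retrieval, the hidden state consists of a context $\mathbb C$ of at most $n$ chunks, a query, and the choices made so far. The actions are the remaining chunks. Q-RAG's input for the chunk at position $i$ is $(s,c^i,\rho_t(i))$. Here $s$ is the query followed by the retrieved texts in document order, and $c^i$ is the candidate's text. If the retrieved positions are $b_1<\dots<b_{t-1}$, with $b_0=1$ and $b_t=|\mathbb C|+1$, then
\begin{equation}\label{eq:rho}
\rho_t(i)=10j+9\,\frac{i-b_j}{b_{j+1}-b_j}\qquad\text{for }b_j\le i<b_{j+1}.
\end{equation}

\paragraph{Recall.}
The inputs have \emph{recall} if $z_t$ is a function of $z_{t+1}$ for each $t<T$. They then form a tree, with $z_t$ the parent of $z_{t+1}$ and an added root above $Z_1$. Q-RAG's sorted list does not have recall in general. Recall can always be obtained by replacing $z_t$ with $(z_1,\dots,z_t)$. In Q-RAG this changes only what the state embedder reads.

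\paragraph{Rankings.}
A \emph{ranking with $L$ levels} is a map $g:Z\to\{1,\dots,L\}$. An action is \emph{top} at $x$ if it maximizes $g(\phi(x,\cdot))$. The ranking \emph{secures} $v\in[0,1]$ if $\E[R\mid x_T,a_T]\ge v$ whenever $a_1,\dots,a_T$ are all top. It is \emph{perfect} if it secures $1$. Nothing is required after a non-top action. Adding recall preserves a ranking, its number of levels and the value it secures.

The number $L$ plays the role of an inverse margin. Suppose that some scores in $[0,1]$ always succeed under greedy play, and that along greedy episodes every non-maximal score is at least $\mu$ below the maximum. Rounding the scores down to multiples of $\mu$ gives a perfect ranking with $L\le1+1/\mu$.

\subsection{Value-based training}

A \emph{table} is a function $Q:Z\to\mathbb R$. Given temperatures $\alpha_1,\dots,\alpha_T>0$, define for $x\in X_t$
\begin{equation}
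V(x)=\alpha_t\log\sum_{a\in A(x)}e^{Q(\phi(x,a))/\alpha_t},\qquad
\pi(a\mid x)=e^{(Q(\phi(x,a))-V(x))/\alpha_t}.
\end{equation}
The learner plays an episode with $\pi$. For a fixed $\lambda\in[0,1]$ it computes the targets
\begin{equation}\label{eq:target}
G_T=R,\qquad G_{t-1}=(1-\lambda)V(x_t)+\lambda G_t\quad(1\le t\le T),
\end{equation}
and then updates
\begin{equation}\label{eq:update}
Q(z_t)\leftarrow Q(z_t)+\eta_t\big(G_t-Q(z_t)\big)\qquad(1\le t\le T).
\end{equation}
With equal temperatures and learning rates, this is the tabular, undiscounted form of Q-RAG's update. The target $G_0$ is used only in the proofs.

A table is a \emph{fixed point} if $Q(z)=\E[G_t\mid z_t=z]$ for all $t$ and $z\in Z_t$, under its own policy. Consider the box
\[
\mathcal B=\Big\{Q:\ 0\le Q(z)\le1+\sum_{s>t}\alpha_s\log n\ \text{ for all }t\text{ and }z\in Z_t\Big\}.
\]
If the entries after step $t$ obey these bounds, then $G_t$ obeys the bound for step $t$. Hence all fixed points lie in $\mathcal B$, and updates with $\eta_t\le1$ preserve $\mathcal B$. A fixed point exists by Brouwer's theorem.

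A discount $\gamma\in(0,1)$ needs no separate treatment. Dividing the values and targets of step $t$ by $\gamma^{T-t}$ gives the undiscounted rule with temperatures $\alpha_t/\gamma^{T-t}$. In particular, discounting with a common temperature makes the earlier steps hotter.

\subsection{Rankings for temporal questions}

A \emph{$k$-hop temporal question} defines support positions $i_1,\dots,i_k$ in turn. The query and the texts at $i_1,\dots,i_{j-1}$ determine a rule for hop $j$. The rule names a set of texts, a range and a direction. The range is the whole context, or the part before or after one of the earlier support positions. Then $i_j$ is the first or the last position in the range, according to the direction, whose text is in the set.

For example, to locate an apple one finds the last time it was dropped, and then the last earlier move of the person who dropped it. We assume that all hops are defined in every training context, that $T\ge k$, and that contexts have at least $T$ chunks. The reward is $1$ if all support positions are retrieved and $0$ otherwise.

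\begin{proposition}\label{prop:temporal}
For $k$-hop temporal questions, Q-RAG's inputs have a ranking with at most $kTn^2+1$ levels with the following property. In every state where a support fact is missing, the unique top action retrieves a missing support fact. In particular the ranking is perfect.
\end{proposition}

\begin{proof}
By \eqref{eq:rho}, $\rho_t(i)$ is strictly increasing in $i$, takes at most $Tn^2$ values overall, and reveals how many retrieved chunks precede $i$. An input $z$ therefore determines the list obtained by inserting the candidate into the retrieved list. Apply the hop rules to this short list as if it were the context, stopping if a hop is undefined. Let $j(z)$ be the first hop that lands on the candidate, or $\infty$ if none does. Rank inputs with smaller $j(z)$ higher. For equal finite $j(z)$, rank them by $\rho_t$ in the direction of that hop. This uses at most $kTn^2+1$ levels.

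Let $j$ be the first hop whose true support position is missing. The first or last element of a set remains first or last in any subset that contains it. So for every candidate, hops $1,\dots,j-1$ on the short list land on $i_1,\dots,i_{j-1}$. Thus $j(z)\ge j$, with equality for the candidate $i_j$. Every candidate with $j(z)=j$ meets the text and range conditions of hop $j$, and $i_j$ is the extreme one among them. It is therefore the unique top action.
\end{proof}

\section{Results}

\subsection{Training from the final reward alone}

In this subsection $n,L\ge2$, $L\alpha_T\le1$ and $\lambda\in[0,1]$. Put
\begin{equation}\label{eq:eps}
\eps=L\alpha_T\log\frac{2n}{L\alpha_T}+L\sum_{t=1}^{T-1}\frac{\alpha_t}{\alpha_{t+1}}.
\end{equation}

\begin{theorem}[Upper bound]\label{thm:upper}
Suppose that the inputs have recall and that a ranking with $L$ levels secures $v$.
\begin{enumerate}
\item[(a)] Every fixed point satisfies $\E R\ge v-9\eps$.
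\item[(b)] There are weights $\omega_1,\dots,\omega_T\in(0,1]$ and a constant $C$, depending on the problem and the parameters above, with the following property. Run \eqref{eq:update} with $\eta_t=\eta\omega_t$, where $0<\eta\le1$, from any table in $\mathcal B$. For any sequence of initial states, even one chosen adaptively, the rewards of the first $K$ episodes satisfy
\[
\frac1K\sum_{k=1}^K\E R_k\ge v-9\eps-C\Big(\eta+\frac1{\eta K}\Big).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:upper}, which also treats mini-batches and a slowly updated target table. For the schedule $\alpha_t=\alpha^{T-t+1}$ we get $\eps=L\alpha\big(\log\frac{2n}{L\alpha}+T-1\big)$, which tends to zero with $\alpha$. No support annotations are needed. The reward may be a noisy grade of the generated answer, a setting that~\cite{qrag} leaves open. Part (b) is not a polynomial-time guarantee, since $C$ can be exponentially large in the inverse temperatures.

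\begin{theorem}[Matching lower bound]\label{thm:lower}
Suppose also that $\alpha_t\le1/64$ for all $t$. There is a problem with horizon $T$, at most $n$ actions per state, recall, and a perfect ranking with $L$ levels, which has a fixed point of loss at least $\min\{1,\eps\}/64$.
\end{theorem}

The construction is in Appendix~\ref{app:lower}. It uses the general model, in which the actions on offer may change freely from step to step. Together the two theorems place the worst loss of a fixed point between $\min\{1,\eps\}/64$ and $9\min\{1,\eps\}$.

\begin{corollary}
Fix $n,L\ge2$, $T$ and $\lambda$, and let all temperatures tend to zero. Over problems with recall and a perfect ranking with $L$ levels, the worst loss of a fixed point tends to zero if and only if $\alpha_t/\alpha_{t+1}\to0$ for every $t<T$.
\end{corollary}

\paragraph{Greedy retrieval at test time.}
A greedy action has probability at least $1/n$ under $\pi$. So when $v=1$, the greedy policy of a fixed point has loss at most $9n^T\eps$. Suppose that transitions are deterministic, rewards are deterministic and binary, and $9n^T\eps<\min_xp(x)$. Then the greedy policy solves every training instance.

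\subsection{Scores computed by a network}

Part (a) of Theorem~\ref{thm:upper} needs less than a free parameter for each input.

\begin{corollary}\label{cor:net}
Under the hypotheses of Theorem~\ref{thm:upper}, let $g$ be the ranking. Let $Q_\theta$ be any function of the inputs, for example an inner product of embeddings. Suppose that under its own policy
\begin{equation}\label{eq:cal}
\E\big[G_t-Q_\theta(z_t)\ \big|\ (Q_\theta(z_s),g(z_s))_{s\le t}\big]=0\qquad(1\le t\le T).
\end{equation}
Then $\E R\ge v-9\eps$.
\end{corollary}

\begin{proof}
Take the sequence $(Q_\theta(z_s),g(z_s))_{s\le t}$ as the input at step $t$. These inputs have recall, and both $Q_\theta$ and $g$ are functions of them. By \eqref{eq:cal}, $Q_\theta$ is a fixed point for these inputs.
\end{proof}

The residual thus has to be unbiased given $2t$ numbers, however rich the texts are. Condition \eqref{eq:cal} holds, in particular, at any zero of the expected update $\E\sum_t(G_t-Q_\theta(z_t))\nabla Q_\theta(z_t)$ where the gradients $\nabla Q_\theta(z)$, $z\in Z$, are linearly independent. We do not prove that training a small network achieves \eqref{eq:cal}.

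\subsection{Training with support facts}

When support facts are annotated, the environment can tell that an episode is lost: more facts are missing than steps remain. Ending the episode at that moment changes no policy's reward. It only prevents updates from lost states.

In general, a \emph{stopping problem} is a problem with $R\in\{0,1\}$ in which an action before step $T$ may also end the episode, with reward $0$. The target of the last executed step is $R$, and only executed steps are updated. A ranking is \emph{safe} if in no state can a top action end the episode with reward $0$. Under the stopping rule just described, the ranking of Proposition~\ref{prop:temporal} is safe.

\begin{theorem}[One temperature, no recall]\label{thm:stop}
Consider a stopping problem that has a safe ranking with $L$ levels. Let $\lambda=0$ and $\alpha_t=\eta_t=\alpha\le1/2$ for all $t$. Every fixed point has loss at most $2\alpha TL\log(10n/\alpha)$. If training starts from $Q\equiv1$, then for any adaptively chosen initial states the expected number of failures in $K$ episodes is at most
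\[
(2\alpha K+|Z|)\,TL\log\frac{10n}{\alpha}.
\]
For $K\ge2$ and $\alpha=1/K$ this equals $(|Z|+2)\,TL\log(10nK)$.
\end{theorem}

The proof is in Appendix~\ref{app:stop}.

\section{Ablation Study}\label{sec:ablation}

We remove the ingredients of Theorem~\ref{thm:upper} one at a time. Each removal admits a bad fixed point.

\paragraph{Without colder early steps.}
The next example is a retrieval task with the support-fact reward. It covers a common temperature with any discount $\gamma\in(0,1]$.

\begin{proposition}\label{prop:common}
There is a retrieval task with $T=2$ and four equally likely contexts for which Q-RAG's inputs, taken without positions, have the following properties. They have recall, and a one-dimensional embedder ranks them perfectly. Yet for every $\lambda$ and all sufficiently small $\alpha_1\ge\alpha_2$, there is a fixed point whose greedy policy has loss $1/4$ and whose Boltzmann policy has loss $1/4+o(1)$.
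\end{proposition}

The proof is in Appendix~\ref{app:common}.

\paragraph{Without Boltzmann exploration.}
Let $T=1$, $n\ge5$ and $q=1/\sqrt n$. Take three contexts of $n$ chunks, with the support fact underlined:
\[
(\underline e,a,\dots,a),\qquad(\underline a,b,f,\dots,f),\qquad(\underline b,f,\dots,f).
\]
Their probabilities are $q$, $1-2q$ and $q$, and the input is the text. The ranking $e>a>b>f$ is perfect. Suppose the agent acts uniformly with probability $\xi\in(0,1]$ and greedily otherwise. If its table has the order $e>b>a>f$, then the conditional mean rewards are
\[
Q(e)=1,\qquad Q(b)=\frac q{1-q},\qquad Q(a)=\frac{1-2q}{1-2q+(n-1)q},\qquad Q(f)=0.
\]
Since $(n-1)q^2>(1-2q)^2$, they have the same order. This table is therefore a fixed point for every $\xi$, and the only one for $\xi=1$. Its greedy policy succeeds with probability $2/\sqrt n$.

\paragraph{Without recall.}
This is the classical aliasing failure of temporal-difference learning~\cite{singh94}. Let $T=2$ and $\lambda=0$. The first step offers $n$ distinct inputs, exactly one of which leads to reward $1$. The second step is forced and always has the same input. All first-step targets coincide, so the fixed point succeeds with probability $1/n$ at any temperatures.

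\paragraph{Without success on every instance.}
The secured value $v$ cannot be replaced by the ranking's average reward. Let $T=1$ and $0<\xi<1/2$. The context $(e)$ always gives reward $0$ and has probability $\xi$. The contexts $(\underline e,a)$ and $(\underline a)$ have probabilities $1-2\xi$ and $\xi$. The ranking $e>a$ earns $1-\xi$.

Consider tables with $Q(e)\in[0,\xi/2]$ and $Q(a)\in[\xi,1]$, and take $\alpha_1$ so small that $e^{-\xi/(2\alpha_1)}\le\xi^2/2$. Then $e$ is chosen over $a$ with probability at most $\xi^2/2$. The conditional mean reward is at most $\xi/2$ for $e$ and at least $\xi$ for $a$. Brouwer's theorem gives a fixed point among these tables, and it earns at most $2\xi$.

\section{Conclusion}

A retriever's inputs usually cannot express its action values, but tabular value-based training does not need them to. With recall and a perfect ranking, the worst loss of a fixed point at small temperatures is given by \eqref{eq:eps}, capped at $1$, up to an absolute constant. The analysis suggests two changes to Q-RAG. With outcome rewards, the state should keep its history and earlier steps should be colder. With support facts, lost episodes should be stopped.

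We have not tested these changes experimentally. Our statements about the course of training concern tables, and the statement about networks assumes \eqref{eq:cal}. It remains open whether training from outcome rewards admits a polynomial rate, and which modification would tolerate a small share of unsolvable instances.

\begin{thebibliography}{99}
\small
\bibitem{banerjee} D.~Banerjee and A.~Gopalan. Bad values but good behavior: Learning highly misspecified bandits and MDPs. arXiv:2310.09358, 2023.
\bibitem{borkar} V.~S. Borkar. Stochastic approximation with two time scales. \emph{Systems \& Control Letters}, 29, 1997.
\bibitem{boutilier} C.~Boutilier et al. Planning and learning with stochastic action sets. \emph{IJCAI}, 2018.
\bibitem{cbl} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{coarse} Coarse learning in Markov decision problems. Preprint, arXiv:2612.17088, 2026.
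\bibitem{dong} S.~Dong, B.~Van Roy and Z.~Zhou. Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366, 2019.
\bibitem{sleeping} E.~Emamjomeh-Zadeh, C.-Y. Wei, H.~Luo and D.~Kempe. Adversarial online learning with changing action sets: Efficient algorithms with approximate regret bounds. \emph{ALT}, 2021.
\bibitem{pqn} M.~Gallici et al. Simplifying deep temporal difference learning. \emph{ICLR}, 2025.
\bibitem{sql} T.~Haarnoja, H.~Tang, P.~Abbeel and S.~Levine. Reinforcement learning with deep energy-based policies. \emph{ICML}, 2017.
\bibitem{s2lmr} Q.~Hu and K.~Ji. S$^2$LMR: Supervised sequential long-context multi-step retriever. arXiv:2611.28995, 2026.
\bibitem{js05} P.~Jehiel and D.~Samet. Learning to play games in extensive form by valuation. \emph{Journal of Economic Theory}, 124, 2005.
\bibitem{js07} P.~Jehiel and D.~Samet. Valuation equilibrium. \emph{Theoretical Economics}, 2, 2007.
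\bibitem{jsat} P.~Jehiel and A.~Satpathy. Learning to choose with categories: Theory and an application to algorithmic prominence. arXiv:2412.09321, version of December 2026.
\bibitem{ky} H.~J. Kushner and G.~G. Yin. \emph{Stochastic Approximation and Recursive Algorithms and Applications}. Springer, 2003.
\bibitem{li} L.~Li, T.~J. Walsh and M.~L. Littman. Towards a unified theory of state abstraction for MDPs. \emph{ISAIM}, 2006.
\bibitem{mehta} P.~Mehta and S.~Meyn. Optimistic training and convergence of Q-learning. arXiv:2602.06146, 2026.
\bibitem{perkins} T.~J. Perkins and M.~D. Pendrith. On the existence of fixed points for Q-learning and Sarsa in partially observable domains. \emph{ICML}, 2002.
\bibitem{qiu} C.~Qiu et al. Retrieving from your own mistakes: On-policy training of embedding models for multi-hop retrieval-augmented generation. arXiv:2610.40409, 2026.
\bibitem{singh26} R.~Singh, S.~Chandak, E.~Moulines, V.~S. Borkar and N.~Bambos. Regret and sample complexity of online Q-learning via concentration of stochastic approximation with time-inhomogeneous Markov chains. arXiv:2602.16274, 2026.
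\bibitem{singh94} S.~P. Singh, T.~Jaakkola and M.~I. Jordan. Learning without state-estimation in partially observable Markovian decision processes. \emph{ICML}, 1994.
\bibitem{qrag} A.~Sorokin et al. Q-RAG: Long context multi-step retrieval via value-based embedder training. arXiv:2511.07328, 2025.
\bibitem{vanroy} B.~Van Roy. Performance loss bounds for approximate value iteration with state aggregation. \emph{Mathematics of Operations Research}, 31, 2006.
\bibitem{harr} Y.~Zhang, Z.~Qin, Z.~Wu, W.~Zhang and S.~Deng. Reinforcement fine-tuning for history-aware dense retriever in RAG. arXiv:2602.03645, 2026.
\end{thebibliography}

\appendix

\section{A Lyapunov function for soft Q($\lambda$)}\label{app:upper}

For an episode played with a table $Q$, write
\[
\delta_t=G_t-Q(z_t),\qquad H_t=V(x_t)-Q(z_t)=-\alpha_t\log\pi(a_t\mid x_t).
\]
Then $H_t\ge0$ and $\E[H_t\mid x_t]\le\alpha_t\log|A(x_t)|$. Since $G_t-V(x_t)=\delta_t-H_t$, equation \eqref{eq:target} gives
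\begin{equation}\label{eq:ids}
G_{t-1}=V(x_t)+\lambda(\delta_t-H_t),\qquad
R-G_0=(1-\lambda)\sum_{t=1}^T(\delta_t-H_t).
\end{equation}

Given weights $\omega_t$ and a smooth function $P$ of the table, let
\[
DP=\sum_{t=1}^T\omega_t\,\delta_t\,\frac{\partial P}{\partial Q(z_t)}(Q).
\]
This is the derivative of $P$ in the direction of the episode's update. It is linear in $P$ and obeys the chain rule.

Theorem~\ref{thm:upper} is trivial when $\eps\ge1/9$, so assume $\eps<1/9$. Then $\alpha_t\le\alpha_{t+1}/2$ for $t<T$, and $\alpha_t\le1/4$ and $L\alpha_t\le1$ for all $t$. Both parts of the theorem follow from one inequality.

\begin{lemma}\label{lem:lyap}
There are weights $\omega_t\in(0,1]$ and a smooth function $P$ such that, for all $Q\in\mathcal B$ and all $x\in X_1$,
\[
\E[\,v-R+DP\mid x_1=x\,]\le9\eps.
\]
\end{lemma}

\begin{proof}
Call a state \emph{off} if some action that led to it was not top. Call a pair $(x,a)$ off if $x$ is off or $a$ is not top. Define
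\[
A_T=1,\qquad A_t=e^{2/\alpha_{t+1}}\quad(0\le t<T),\qquad
\Lambda_t=\frac{4nA_t}{L\alpha_t}\quad(1\le t\le T).
\]
For $t\ge1$ we have $1\le A_t\le e^{1/\alpha_t}$ and $\Lambda_t\ge1$. Define also
\[
E_T=0,\qquad E_{t-1}=E_t+L\alpha_t(1+\log\Lambda_t)+\lambda\alpha_t\log n.
\]

\paragraph{The induction.}
We work backward from $t=T$. At stage $t$ the weights $\omega_{t+1},\dots,\omega_T$ have been chosen. Each $z\in Z_t$ has a smooth function $P_z$ that depends only on the entries of proper descendants of $z$. For all $Q\in\mathcal B$ and all $(x,a)$ with input $z$, it satisfies
\begin{equation}\label{eq:ind}
\E[\,v-G_t+DP_z\mid x_t=x,a_t=a\,]\le E_t+A_t\one\{(x,a)\text{ off}\}.
\end{equation}
For $t=T$ take $P_z=0$. Then \eqref{eq:ind} holds because the ranking secures $v$ and $v-R\le1$.

Assume \eqref{eq:ind} at stage $t$. Abbreviate $\alpha=\alpha_t$, $A=A_t$ and $\Lambda=\Lambda_t$, and put $u=v-E_t-L\alpha\le1$. Add a constant to each $P_z$ so that it is nonnegative on the compact set $\mathcal B$. Choose $\omega=\omega_t\in(0,1]$ so small that
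\[
\theta_z:=e^{\omega P_z/\alpha}\in[1,2]\qquad\text{on $\mathcal B$, for all }z\in Z_t.
\]

\paragraph{An exponential that cancels the policy.}
For $z\in Z_t$ let
\[
y_z=\exp\frac{u-Q(z)+\omega P_z}{\alpha}.
\]
By recall, an episode updates $z$ or a descendant of $z$ only if $z_t=z$. So $Dy_z=0$ unless $z_t=z$, and in that case
\[
Dy_z=\frac\omega\alpha\,y_z\big(Q(z)-G_t+DP_z\big).
\]
For a pair $(x,a)$ with input $z$, inequality \eqref{eq:ind} therefore gives
\begin{equation}\label{eq:dy}
\frac\alpha\omega\,\E[Dy_z\mid x,a]\le y_z\big(Q(z)-u-L\alpha+A\one\{(x,a)\text{ off}\}\big).
\end{equation}
The Boltzmann rule enters through the identity
\begin{equation}\label{eq:cancel}
\pi(a\mid x)\,y_z=\theta_z\,w,\qquad w:=e^{(u-V(x))/\alpha},
\end{equation}
in which $w$ does not depend on the action.

\paragraph{Weighting by rank.}
Let $h\in Z_{t-1}$, or let $h$ be the root if $t=1$. Define
\[
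Y_h=\frac{\alpha}{n\Lambda^L}\cdot\frac\alpha\omega\sum_{z\text{ child of }h}\Lambda^{g(z)}y_z.
\]
Let $x\in X_t$ be a state whose preceding input is $h$. All inputs $z_a=\phi(x,a)$ are children of $h$. By \eqref{eq:dy} and \eqref{eq:cancel},
\begin{equation}\label{eq:DY}
\E[DY_h\mid x]\le\frac{\alpha}{n\Lambda^L}\sum_{a\in A(x)}\theta_{z_a}\Lambda^{g(z_a)}\,w\,
\Big[\big(Q(z_a)-u\big)+\big(A\one\{(x,a)\text{ off}\}-L\alpha\big)\Big].
\end{equation}
We bound the two parts of the bracket separately. Since $Q(z_a)\le V(x)$,
\[
w\,(Q(z_a)-u)\le w\,(V(x)-u)=\alpha w\log(1/w)\le\alpha/2.
\]
So the first part contributes at most $\alpha^2$ to \eqref{eq:DY}.

Suppose $x$ is not off, and let $j$ be the level of its top actions. At least one action is top, and it is not off. Every off action has level at most $j-1$. Hence
\[
\sum_a\theta_{z_a}\Lambda^{g(z_a)}\big(A\one\{(x,a)\text{ off}\}-L\alpha\big)
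\le2nA\Lambda^{j-1}-L\alpha\Lambda^j=-2nA\Lambda^{j-1}\le-n,
\]
and so $\E[DY_h\mid x]\le\alpha^2-\alpha w/\Lambda^L$. The inequality $\log s\le s-1$, with $s=w/\Lambda^L$, gives
\[
u-V(x)=\alpha\log w\le\alpha L\log\Lambda+\alpha w/\Lambda^L-\alpha.
\]
Adding the two bounds yields $u-V(x)+\E[DY_h\mid x]\le\alpha L\log\Lambda$.

Suppose $x$ is off. Then $\E[DY_h\mid x]\le\alpha^2+2\alpha Aw$. Since $V(x)\ge0$, we have $u-V(x)\le1$ and $w\le e^{1/\alpha}$. Using $A\le e^{1/\alpha}$ and $\alpha\le1/4$,
\[
u-V(x)+\E[DY_h\mid x]\le2+\tfrac12e^{2/\alpha}\le A_{t-1}.
\]
In both cases
\begin{equation}\label{eq:state}
v-V(x)+\E[DY_h\mid x]\le E_t+L\alpha(1+\log\Lambda)+A_{t-1}\one\{x\text{ off}\}.
\end{equation}

\paragraph{Closing the induction.}
Set
\[
P_h=Y_h+\frac\lambda\omega\sum_{z\text{ child of }h}Q(z).
\]
This depends only on proper descendants of $h$. On episodes through $x$ we have $DP_h=DY_h+\lambda\delta_t$. The first identity in \eqref{eq:ids} gives
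\[
v-G_{t-1}+DP_h=v-V(x)+DY_h+\lambda H_t.
\]
With \eqref{eq:state}, this proves
\begin{equation}\label{eq:close}
\E[\,v-G_{t-1}+DP_h\mid x_t=x\,]\le E_{t-1}+A_{t-1}\one\{x\text{ off}\}.
\end{equation}
For $t>1$, the state $x_t$ is off exactly when $(x_{t-1},a_{t-1})$ is off. Averaging \eqref{eq:close} over $x_t$ gives \eqref{eq:ind} at stage $t-1$.

\paragraph{From targets to rewards.}
Initial states are not off. Let
\[
P=P_{\rm root}+(1-\lambda)\sum_{t=1}^T\frac1{\omega_t}\sum_{z\in Z_t}Q(z).
\]
The second identity in \eqref{eq:ids} gives
\[
v-R+DP=v-G_0+DP_{\rm root}+(1-\lambda)\sum_tH_t.
\]
By \eqref{eq:close} for $t=1$, its conditional mean given $x_1$ is at most
\[
E_0+(1-\lambda)\sum_t\alpha_t\log n
=\sum_{t=1}^T\Big[L\alpha_t\Big(1+\log\frac{4n}{L\alpha_t}\Big)+\alpha_t\log n\Big]+2L\sum_{t<T}\frac{\alpha_t}{\alpha_{t+1}}.
\]
Let $f(\beta)=\beta\log(2n/\beta)$. On $(0,1]$ we have $\log(2n/\beta)\ge\log4$, so $f$ is increasing there and the $t$-th bracket is at most $3f(L\alpha_t)$. Since $\alpha_{T-j}\le2^{-j}\alpha_T$,
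\[
\sum_tf(L\alpha_t)\le f(L\alpha_T)\sum_{j\ge0}2^{-j}\Big(1+\frac j2\Big)=3f(L\alpha_T).
\]
The total is therefore at most $9\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
At a fixed point $\E[\delta_t\mid z_t]=0$ for every $t$, so $\E[DP]=0$. Averaging Lemma~\ref{lem:lyap} over $x_1$ gives (a).

For (b), the tables $Q_k$ stay in the compact convex set $\mathcal B$, and each update has size $O(\eta)$. Taylor's theorem gives
\[
P(Q_{k+1})-P(Q_k)\le\eta\,DP+C\eta^2.
\]
Lemma~\ref{lem:lyap} applies conditionally on the past and on the initial state. Hence
\[
\E[v-R_k]\le9\eps+C\eta+\frac1\eta\,\E\big[P(Q_k)-P(Q_{k+1})\big].
\]
Sum over $k$ and use that $P$ is bounded on $\mathcal B$.
\end{proof}

\noindent\textbf{Remark.}
Averaging the updates of a mini-batch averages $DP$, so the proof is unchanged. Now suppose that the targets use a table $Q'\leftarrow\tau Q+(1-\tau)Q'$, with fixed $\tau\in(0,1]$ and $Q'=Q$ initially. Then $\|Q-Q'\|_\infty=O(\eta/\tau)$. The map $Q\mapsto V(x)$ is $1$-Lipschitz in this norm, so each update changes by $O(\eta^2/\tau)$. Part (b) therefore holds with $C$ also depending on $\tau$.

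\section{Proof of the lower bound}\label{app:lower}

A step is \emph{forced} if its states offer one action. For a problem on steps $t,\dots,T$ together with a fixed point, define its \emph{value} $W=\E G_{t-1}$. At a fixed point $\E\delta_s=0$ for every $s$, so \eqref{eq:ids} gives
\begin{equation}\label{eq:W}
W=\E Q(z_t)+(1-\lambda)\E H_t,\qquad\E R\le W.
\end{equation}
We may prepend a forced step with one new input, whose entry is $W$. This preserves recall, a perfect ranking, the fixed-point property, the value and the loss.

\paragraph{A chain of inputs.}
Both terms of \eqref{eq:eps} come from the same first step. Let its temperature be $\alpha$, and let $1\le m\le n-1$ and $\Delta>0$. Take inputs $b_0,\dots,b_{L-1}$ with
\[
g(b_j)=L-j,\qquad Q(b_j)=v_j:=v_0-j\Delta.
\]
There are $L$ initial states. State $j$ offers one \emph{right} action with input $b_j$. If $j<L-1$, it also offers $m$ \emph{wrong} actions with input $b_{j+1}$. The right action is the top one.

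Let $s_j$ and $o_j$ be the probabilities of playing $b_j$ as a right and as a wrong action. Then $o_0=0$ and $o_j=me^{-\Delta/\alpha}s_{j-1}$. By choosing the initial distribution we can give the ratios $r_j=o_j/s_j$, for $j\ge1$, any positive values. Suppose that
\begin{equation}\label{eq:ratio}
r_j\le me^{-\Delta/\alpha}\qquad(1\le j<L).
\end{equation}
Then $s_j$ is nondecreasing in $j$, and hence so is $s_j+o_j$. The mean index played is at least $(L-1)/2$, so
\begin{equation}\label{eq:chain}
\sum_j(s_j+o_j)\,Q(b_j)\le v_0-\frac{(L-1)\Delta}2.
\end{equation}

\paragraph{The last temperature.}
Place the chain at step $T$, with $m=n-1$ and $v_0=1$. Right actions give reward $1$ and wrong actions give $0$. Put
\[
\beta=(L-1)\alpha_T,\qquad y=\frac{2n}\beta\ge4,\qquad
(L-1)\Delta=\min\Big\{\frac12,\ \frac\beta8\log y\Big\}.
\]
The table is a fixed point if $s_j/(s_j+o_j)=v_j$, that is, if $r_j=j\Delta/(1-j\Delta)$. These ratios satisfy \eqref{eq:ratio}, because
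\[
me^{-\Delta/\alpha_T}\ge\frac n2\,y^{-1/8}=\frac\beta4\,y^{7/8}\ge\frac\beta4\log y\ge2(L-1)\Delta\ge r_j.
\]
Here $\E R=\E Q(z_T)$. By \eqref{eq:chain} and $L\alpha_T/2\le\beta\le L\alpha_T$, the loss is at least
\begin{equation}\label{eq:low1}
\min\Big\{\frac14,\ \frac{L\alpha_T}{32}\log\frac{2n}{L\alpha_T}\Big\}.
\end{equation}
Prepending forced steps gives horizon $T$.

\paragraph{The temperature ratios.}
For $t=T,\dots,1$ we construct a problem on steps $t,\dots,T$ with recall, a perfect ranking and a fixed point of value
\begin{equation}\label{eq:Wt}
W_t\le1-\min\Big\{\frac1{64},\ \frac{L-1}{16}\sum_{s=t}^{T-1}\frac{\alpha_s}{\alpha_{s+1}}\Big\}.
\end{equation}
For $t=T$ take a forced step with reward $1$. Now let $t<T$. If $W_{t+1}\le63/64$, prepend a forced step. Otherwise place a chain at step $t$ with
\[
m=1,\qquad v_0=W_{t+1},\qquad
\Delta=\min\Big\{\frac{\alpha_t}{4\alpha_{t+1}},\ \frac1{16(L-1)}\Big\}.
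\]
Then $v_j\in[7/8,1)$ for $j\ge1$. The action $b_0$ leads into the problem already built, so its fixed-point equation holds.

For $j\ge1$, give $b_j$ two children $c_j,d_j$, with $g(c_j)=2$ and $g(d_j)=1$. The transitions depend on a number $\theta\in(0,1)$, to be chosen separately for each $j$.
\begin{itemize}
\item A wrong $b_j$ leads to a state that offers only $c_j$, with reward $0$.
\item With probability $\theta$, a right $b_j$ leads to a state that offers $c_j$ with reward $1$ and $d_j$ with reward $0$.
\item With probability $1-\theta$, a right $b_j$ leads to a state that offers only $d_j$, with reward $1$.
\end{itemize}
Any remaining steps are forced. Their inputs and entries copy $c_j$ or $d_j$, and the reward is paid at step $T$. The inputs have recall and the ranking is perfect.

Set $Q(c_j)=1/2$ and $Q(d_j)=u$, with $u\in[3/4,1)$ still free. When both are offered, $c_j$ is chosen with probability
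\[
\sigma=\frac1{1+e^{(u-1/2)/\alpha_{t+1}}}\le e^{-1/(4\alpha_{t+1})}.
\]
The fixed-point equations for $d_j$ and $c_j$, and for their copies, are
\[
\frac{1-\theta}{1-\theta+\theta(1-\sigma)}=u,\qquad r_j=\theta\sigma.
\]
They determine $\theta\in(0,1)$ and $r_j>0$ continuously in $u$, and $\theta\to0$ as $u\to1$.

It remains to satisfy the equation for $b_j$. Given $b_j$, the next input is $c_j$ with probability $2\theta\sigma/(1+\theta\sigma)$. So $\E[G_t\mid z_t=b_j]$ is the corresponding average of $1/2$ and $u$, plus an entropy term between $0$ and $\theta\alpha_{t+1}\log2$. This is a continuous function of $u$. It is below $7/8$ at $u=3/4$ and tends to $1$ as $u\to1$. Choose $u$ so that it equals $v_j$. The whole table is now a fixed point.

We have $r_j\le e^{-1/(4\alpha_{t+1})}\le e^{-\Delta/\alpha_t}$, which is \eqref{eq:ratio}. Also $(L-1)\Delta\ge4\alpha_t$, since all temperatures are at most $1/64$. By \eqref{eq:W} and \eqref{eq:chain},
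\[
W_t\le W_{t+1}-\frac{(L-1)\Delta}2+\alpha_t\log2\le W_{t+1}-\frac{(L-1)\Delta}4.
\]
This proves \eqref{eq:Wt}. Since $\E R\le W_1$, the final problem has loss at least
\begin{equation}\label{eq:low2}
\min\Big\{\frac1{64},\ \frac L{32}\sum_{t<T}\frac{\alpha_t}{\alpha_{t+1}}\Big\}.
\end{equation}

\paragraph{Combining the two problems.}
One of the two terms of \eqref{eq:eps} is at least $\eps/2$. The corresponding bound, \eqref{eq:low1} or \eqref{eq:low2}, is at least $\min\{1,\eps\}/64$. This proves Theorem~\ref{thm:lower}.\qed

\section{Stopping lost episodes}\label{app:stop}

We prove Theorem~\ref{thm:stop}. Put $\Delta=\alpha\log(10n/\alpha)\ge\alpha$ and $u=TL\Delta$. Both claims are trivial if $u\ge1$, so assume $u<1$.

\paragraph{A comparison table.}
For $z\in Z_t$ define
\[
U(z)=1-\big(L(T-t+1)+1-g(z)\big)\Delta\ \in[1-u,\,1].
\]
Let $V_U$ and $\pi_U$ be its soft value and policy. For a transition from $(x,a)$ with input $z$, let $G^U$ be the reward if the episode ends, and $V_U(x')$ if it continues to $x'$. Put $\xi=U(z)-G^U$.

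Always $\xi\le1$, because $G^U\ge0$. For a top action, safety gives $\xi\le-\Delta\le-\alpha$. Indeed, at step $T$ the reward is $1$ and $U(z)\le1-\Delta$. At an earlier step the episode continues, and every entry of $U$ at the next step is at least $U(z)+\Delta$.

Under $\pi_U$, the non-top actions have total probability at most $ne^{-\Delta/\alpha}=\alpha/10$ times that of the top actions. The quantity $e^{\xi/(1-\alpha)}$ is at most $1-3\alpha/4$ for top actions and at most $e^2$ for the others. Since $(e^2-1)/10<3/4$,
\begin{equation}\label{eq:cert}
\E_{\pi_U}\big[e^{\xi/(1-\alpha)}\mid x\big]\le1\qquad\text{for every state }x.
\end{equation}

\paragraph{One transition.}
Let $y(z)=e^{(U(z)-Q(z))/\alpha}$ and $M(x)=e^{(V_U(x)-V(x))/\alpha}$, with $M=1$ once the episode has ended. Then
\[
\pi(a\mid x)\,y(\phi(x,a))=M(x)\,\pi_U(a\mid x).
\]
The update sets $Q^+(z_t)=(1-\alpha)Q(z_t)+\alpha G_t$. By the weighted AM--GM inequality, the updated value of $y$ satisfies
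\[
y^+(z_t)=\big(y(z_t)\,e^{\xi/(1-\alpha)}\big)^{1-\alpha}M(x_{t+1})^{\alpha}
\le(1-\alpha)\,y(z_t)\,e^{\xi/(1-\alpha)}+\alpha M(x_{t+1}).
\]
Taking expectations and using \eqref{eq:cert},
\begin{equation}\label{eq:one}
\E[y^+(z_t)-y(z_t)\mid x_t]\le\alpha\big(\E[M(x_{t+1})\mid x_t]-M(x_t)\big).
\end{equation}

\paragraph{One episode.}
Define the convex, nonnegative function
\[
\Psi(Q)=\sum_{z\in Z}\big(\alpha\,y(z)-\alpha+Q(z)-U(z)\big).
\]
Different steps of an episode update different entries. Summing \eqref{eq:one} over the executed steps gives a telescoping sum. So, given $x_1$, the expected change of $\alpha\sum_zy(z)$ is at most
\[
\alpha^2\big(1-M(x_1)\big)\le\alpha\big(V(x_1)-V_U(x_1)\big).
\]
The change of $\sum_zQ(z)$ is
\[
\alpha\sum_t\delta_t=\alpha\Big(R+\sum_tH_t-V(x_1)\Big).
\]
Add the two, and use $V_U(x_1)\ge1-u$ and $\E\sum_tH_t\le T\alpha\log n\le u$. We obtain
\begin{equation}\label{eq:psi}
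\E[1-R\mid x_1]\le2u+\frac1\alpha\,\E\big[\Psi(Q)-\Psi(Q^+)\mid x_1\big].
\end{equation}

\paragraph{Fixed points and failure counts.}
At a fixed point $\E Q^+=Q$, so convexity gives $\E\Psi(Q^+)\ge\Psi(Q)$. The loss is then at most $2u$. For the initial table $Q\equiv1$, each term of $\Psi$ is at most $u$. Summing \eqref{eq:psi} over $K$ episodes bounds the expected number of failures by $2uK+|Z|u/\alpha$, as claimed.\qed

\section{A retrieval task with a bad fixed point}\label{app:common}

We prove Proposition~\ref{prop:common}. There is one query and there are five texts $a,a',b,c,d$. The contexts, with support facts underlined, are
\[
\mathbb C_0=(\underline a,\underline{a'},b,c),\qquad
\mathbb C_1=(\underline b,\underline c,d),\qquad
\mathbb C_2=(\underline b,\underline d),\qquad
\mathbb C_3=(\underline c,\underline d).
\]
A first-step input is a text. A second-step input is a pair such as $bd$, meaning that $b$ was retrieved and $d$ is the candidate. These inputs have recall. Give the candidates $a,a'$ the score $3$, the candidates $b,c$ the score $2$, and $d$ the score $1$, in every state. This is a perfect ranking, and an inner product in dimension one.

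Define a table $Q^\circ$ by
\[
Q^\circ=\begin{cases}
1&\text{on }a,\ a',\ aa',\ a'a,\\
2/3&\text{on }d,\ db,\ dc,\\
1/2&\text{on }b,\ c,\ bd,\ cd,\\
0&\text{elsewhere.}
\end{cases}
\]
Let $\mathcal N$ be the set of tables that are invariant under exchanging $b$ and $c$, and that lie within $0.01$ of $Q^\circ$ at step one and within $0.005$ at step two. The map $F(Q)(z)=\E[G_t\mid z_t=z]$ is continuous and preserves the symmetry. We show that it maps $\mathcal N$ into itself. All $o(1)$ terms refer to $\alpha_1\to0$, uniformly over $Q\in\mathcal N$ and $\alpha_2\le\alpha_1$. Probabilities are conditional on the context named.

\paragraph{The first choice.}
In $\mathbb C_1,\mathbb C_2,\mathbb C_3$ the agent chooses $d$ with probability $1-o(1)$. In $\mathbb C_1$ and $\mathbb C_2$ it chooses $b$ with probability $(1-o(1))\mu$, where
\[
\mu=e^{(Q(b)-Q(d))/\alpha_1}\in\big[e^{-0.19/\alpha_1},\,e^{-0.14/\alpha_1}\big].
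\]
In $\mathbb C_0$ it chooses $b$ with probability between $\frac14e^{-0.52/\alpha_1}$ and $e^{-0.48/\alpha_1}$, which is $o(\mu)$.

\paragraph{Second-step entries.}
Pairs containing $a$ or $a'$ occur only in $\mathbb C_0$, and their reward equals $Q^\circ$.

The pair $db$ occurs in $\mathbb C_1$ with probability $1/2-o(1)$, by symmetry, and fails there. It occurs in $\mathbb C_2$ with probability $1-o(1)$ and succeeds there. So $F(Q)(db)=2/3+o(1)$.

The pair $bd$ has probability $(1-o(1))\mu$ in both $\mathbb C_1$ and $\mathbb C_2$, and succeeds only in the latter. So $F(Q)(bd)=1/2+o(1)$.

The pair $bc$ succeeds in $\mathbb C_1$, where its probability is at most $e^{-0.14/\alpha_1-0.49/\alpha_2}$. It fails in $\mathbb C_0$, where its probability is at least $\frac1{12}e^{-0.52/\alpha_1-0.01/\alpha_2}$. Therefore
\[
F(Q)(bc)\le12\,e^{0.38/\alpha_1-0.48/\alpha_2}\le12\,e^{-0.1/\alpha_1}=o(1).
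\]
The second inequality uses $\alpha_2\le\alpha_1$. The remaining pairs follow by symmetry.

\paragraph{First-step entries.}
The same probabilities show that $\E[R\mid z_1=z]=Q^\circ(z)+o(1)$ for each text $z$. They also show that, with conditional probability $1-o(1)$, the best available second-step entry is within $0.005$ of $Q^\circ(z)$. The soft value $V(x_2)$ exceeds that entry by at most $\alpha_2\log3$. Hence
\[
|F(Q)(z)-Q^\circ(z)|\le0.005+o(1).
\]

For small $\alpha_1$, Brouwer's theorem now gives a fixed point in the compact convex set $\mathcal N$. Its greedy policy succeeds in $\mathbb C_0,\mathbb C_2,\mathbb C_3$, but begins with $d$ in $\mathbb C_1$ and fails there. Its Boltzmann policy has the same outcomes with probability $1-o(1)$.\qed

\end{document}
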